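\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deft}[thm]{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\va}{\varphi}
\newcommand{\Sh}{\mathcal S}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Observability inequalities for transport equations\\ with bounded measurable velocity fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the observability of $\pa_tu+H(x,t)\cdot\nabla u=0$ in a bounded Lipschitz domain from a Borel subset $\Gamma$ of the lateral boundary, when $H$ is only bounded and measurable. If $\dv H$ is bounded and every characteristic crossing the space-time cylinder has an end on $\Gamma$, we prove a Carleman estimate with no terminal term, and hence observability of $H^1$ solutions. With no assumption on $\dv H$, we give necessary and sufficient conditions for two observability inequalities with a source term. They involve characteristics which may reverse their direction in time. For divergence-free $H$, we find the best constant in the observability of the initial value of bounded weak solutions; if $\Gamma$ contains no inflow, uniqueness alone implies the inequality with constant one in the flux norm. We also obtain criteria in terms of the flow for $BV$ fields with bounded divergence, and show by examples that less regular fields behave differently.
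\end{abstract}

\section{Introduction}\label{intro}

Let $\Om\subset\R^d$ be a bounded Lipschitz domain with outer unit normal $\nu$, and let $T>0$. Write $Q=\Om\times(0,T)$ and $\Sigma=\pa\Om\times[0,T]$, and let $dS$ be the surface measure on $\pa Q$. We are concerned with real solutions of
\begin{equation}\label{eq}
Pu:=\pa_tu+H(x,t)\cdot\nabla u=0\quad\text{in }Q,
\end{equation}
where, throughout the paper, $H:\R^d\times[0,T]\to\R^d$ is a Borel map with $|H|\le H_*$.

Cannarsa, Floridia and Yamamoto \cite{CFY} proved that the $H^1(Q)$ solutions of \eqref{eq} satisfy
\begin{equation}\label{obs}
\|u(\cdot,\tau)\|_{L^2(\Om)}\le C\|u\|_{L^2(\Sigma)},\qquad 0\le\tau\le T,
\end{equation}
when $\Om$ is smooth and $H=H(t)$ is of class $C^1$, never vanishes, and stays in a narrow cone for a long enough time. We remove these restrictions, replace $\Sigma$ by an arbitrary Borel set $\Gamma\subset\Sigma$, and look for conditions which are necessary as well as sufficient.

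\subsection*{Problem formulation}

For $\tau\in[0,T]$ we consider two inequalities, to be satisfied by all $u\in H^1(Q)$:
\begin{align}
\|u(\cdot,\tau)\|^2_{L^2(\Om)}&\le C\big(\|u\|^2_{L^2(\Gamma)}+2\|uPu\|_{L^1(Q)}\big),\tag{O1}\label{O1}\\
\|u(\cdot,\tau)\|^2_{L^2(\Om)}&\le C\big(\|u\|^2_{L^2(\Gamma)}+\|Pu\|^2_{L^2(Q)}\big).\tag{O2}\label{O2}
\end{align}
For solutions of \eqref{eq}, each gives \eqref{obs} at time $\tau$ with $\Gamma$ in place of $\Sigma$. The following hypotheses are in force only where we say so:
\begin{gather}
\Lambda:=\int_0^T\|\dv H(\cdot,t)\|_{L^\infty(\R^d)}\,dt<\infty,\tag{D}\label{D}\\
H\in L^1(0,T;BV_{\rm loc}(\R^d;\R^d)).\tag{BV}\label{BV}
\end{gather}
Under \eqref{BV}, the values of $H$ in $H\cdot\nu$ are the traces from inside $\Om$.

\begin{deft}
A \emph{characteristic} is a Lipschitz curve $t\mapsto(\xi(t),t)$, $a\le t\le b$, with $a<b$ and $\xi'(t)=H(\xi(t),t)$ for a.e.\ $t$. It is a \emph{passage} if it lies in $Q$ for $a<t<b$ and both its end points lie on $\pa Q$.
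\end{deft}

Many passages may go through the same point. Our basic geometric condition is
\begin{equation}\tag{F}\label{F}
\text{every passage has at least one end point in }\Gamma.
\end{equation}
For $\Gamma=\Sigma$, it says that no characteristic stays in $\Om$ during the whole of $[0,T]$.

To define the weight, let $U$ consist of $\Om\times\{T\}$ and of the points of $\Om\times[0,T)$ from which some characteristic runs forward inside $Q$ and ends on $\pa Q\setminus\Gamma$. On $\Om\times[0,T]$ we put
\begin{equation}\label{wf}
\va(x,t)=\begin{cases}-t,&(x,t)\in U,\\ \phantom{-}t,&(x,t)\notin U.\end{cases}
\end{equation}

The necessary and sufficient conditions require a larger class of curves.

\begin{deft}
A \emph{broken characteristic} is a Lipschitz curve $\gamma:[0,L]\to\overline Q$, with $0<L=L(\gamma)<\infty$, such that for a.e.\ $\sigma$
\[
\gamma(\sigma)\in Q,\qquad \gamma'(\sigma)=\ep_\gamma(\sigma)\,\big(H(\gamma(\sigma)),1\big),\qquad \ep_\gamma(\sigma)\in\{-1,1\}.
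\]
A \emph{bundle} is a finite positive Borel measure $\eta$ on the broken characteristics which has an occupation density $\rho_\eta\in L^1(Q)$, that is,
\[
\int\!\!\int_0^Lf(\gamma(\sigma))\,d\sigma\,d\eta(\gamma)=\int_Qf\rho_\eta\,dxdt\qquad\text{for all Borel }f\ge0 .
\]
The images of $\eta$ under $\gamma\mapsto\gamma(0)$ and $\gamma\mapsto\gamma(L)$ are denoted by $\eta_0$ and $\eta_1$.
\end{deft}

Here $\gamma$ is identified with $(L,\gamma(L\,\cdot))\in(0,\infty)\times C([0,1];\overline Q)$. For a Borel set $A\subset\Om$, we write $\lambda_{A,\tau}$ for the $d$-dimensional Lebesgue measure on $A\times\{\tau\}$.

We shall also treat weak solutions when $\dv H=0$ in $Q$. In this case $(H,1)$ has a normal trace $h\in L^\infty(\pa Q)$, defined by $\int_QP\psi\,dxdt=\int_{\pa Q}\psi h\,dS$ for $\psi\in C^1(\R^{d+1})$; see \cite{An}. It equals $-1$ on $\Om\times\{0\}$ and $1$ on $\Om\times\{T\}$, and under \eqref{BV} it equals $H\cdot\nu$ on $\Sigma$. Let $\mu=|h|\,dS$. A function $u\in L^\infty(Q)$ is a \emph{bounded weak solution} with boundary value $g\in L^\infty(\pa Q,\mu)$ if
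\begin{equation}\label{weak}
\int_QuP\psi\,dxdt=\int_{\pa Q}\psi gh\,dS\qquad\text{for all }\psi\in C^1(\R^{d+1}).
\end{equation}
Its initial value $u(\cdot,0)$ is the restriction of $g$ to $\Om\times\{0\}$. Inclusions between subsets of $\pa Q$ are understood up to $\mu$-null sets in this context.

\begin{deft}
Let $\dv H=0$ in $Q$. A bundle $\eta$ is \emph{admissible} if $\rho_\eta$ is bounded, $\eta_0+\eta_1\le c\mu$ for some constant $c$, and $\gamma(0)\ne\gamma(L)$ for $\eta$-a.e.\ $\gamma$. The \emph{shadow} $\Sh(A)\subset\pa Q$ of a Borel set $A\subset\Om$ is the $\mu$-essential union of the sets $\{d\eta_1/d\mu>0\}$, over all admissible bundles with $\eta_0$ concentrated on $A\times\{0\}$.
\end{deft}

Finally, we recall Ambrosio's theorem \cite{Am} (see also \cite{AC}). Under \eqref{D} and \eqref{BV}:
\begin{itemize}
\item[(A1)] a bounded distributional solution of $\pa_tv+\dv(Hv)=0$ in $\R^d\times(0,T)$ is determined by its value at $t=0$, and also by its value at $t=T$;
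\item[(A2)] there is a Borel map $X(t,y)$, the \emph{flow} of $H$, unique for a.e.\ $y$, such that $X(\cdot,y)$ solves $\xi'=H(\xi,t)$, $\xi(0)=y$, for a.e.\ $y$, and such that for every $t$ the image of Lebesgue measure under $X(t,\cdot)$ has density between $e^{-\Lambda}$ and $e^\Lambda$.
\end{itemize}

\subsection*{Main results}

We begin with the Carleman estimate.

\begin{thm}\label{Carleman}
Assume \eqref{D} and \eqref{F}, and let $\va$ be given by \eqref{wf}. Then, for all $s>0$, $\tau\in[0,T]$ and $u\in H^1(Q)$,
\begin{multline}\label{carl}
\max\Big\{s^2\int_Q|u|^2e^{2s\va}dxdt,\ \ s\int_\Om|u(x,\tau)|^2e^{2s\va(x,\tau)}dx\Big\}\\
\le e^{2\Lambda}\Big(\int_Q|Pu|^2e^{2s\va}dxdt+s\int_\Gamma\kappa|u|^2e^{2st}dS\Big),
\end{multline}
where $\kappa=2H_*$. Under \eqref{BV} one may take $\kappa=|H\cdot\nu|$. Moreover \eqref{O1} and \eqref{O2} hold for all $\tau$, and the $H^1(Q)$ solutions of \eqref{eq} satisfy
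\begin{equation}\label{hom}
\|u(\cdot,\tau)\|_{L^2(\Om)}^2\le e^{2\Lambda}\int_\Gamma\kappa|u|^2dS,\qquad0\le\tau\le T.
\end{equation}
\end{thm}

The next theorem characterizes \eqref{O1} and \eqref{O2} with no condition on the divergence.

\begin{thm}\label{thm obs}
Let $H$ be any bounded Borel field and let $\tau\in[0,T]$.
\begin{itemize}
\item[(a)] Inequality \eqref{O1} holds with a given constant $C$ if and only if there is a bundle $\eta$ with
\[
\eta_0=\lambda_{\Om,\tau},\qquad \eta_1\le C\,1_\Gamma\,dS,\qquad\rho_\eta\le C.
\]
\item[(b)] Let $K_\tau\in[0,\infty]$ be the infimum of the numbers $K$ such that every Borel set $A\subset\Om$ admits a bundle $\eta$ with
\[
\eta_0=\lambda_{A,\tau},\qquad\eta_1=w\,1_\Gamma\,dS,\qquad\|w\|^2_{L^2(\Gamma)}+\|\rho_\eta\|^2_{L^2(Q)}\le K|A|.
\]
Then \eqref{O2} holds for some $C$ if and only if $K_\tau<\infty$, and the best $C$ lies in $[K_\tau,12K_\tau]$.
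\end{itemize}
\end{thm}

For weak solutions, we ask whether $g=0$ $\mu$-a.e.\ on $\Gamma$ implies $u(\cdot,0)=0$. We call this property \emph{uniqueness from $\Gamma$}. Its quantitative form is
\begin{equation}\tag{O3}\label{O3}
\|u(\cdot,0)\|^2_{L^2(\Om)}\le C\int_\Gamma|g|^2d\mu\qquad\text{for all bounded weak solutions}.
\end{equation}

\begin{thm}\label{thm weak}
Let $H$ be a bounded Borel field with $\dv H=0$ in $Q$.
\begin{itemize}
\item[(a)] Uniqueness from $\Gamma$ holds if and only if $\Sh(\Om)\subset\Gamma$.
\item[(b)] If it holds, the best constant in \eqref{O3} is
\[
K_*:=\sup_{A\subset\Om,\ |A|>0}\frac{\mu(\Sh(A))}{|A|}\in[1,\infty].
\]
\item[(c)] If it holds and $h\ge0$ a.e.\ on $\Gamma$, then $K_*=1$.
\end{itemize}
\end{thm}

For $BV$ fields, changes of direction play no role and the criteria can be read from the flow.

\begin{thm}\label{thm BV}
Assume \eqref{D} and \eqref{BV}, and consider the statements:
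\begin{itemize}
\item[(i)] for a.e.\ $y$, every passage contained in the graph of $X(\cdot,y)$ has an end point in $\Gamma$;
\item[(ii)] for every $\tau$, \eqref{O1} holds with some constant;
\item[(iii)] there is a Borel weight with $|\va(x,t)|=t$ for which \eqref{carl} holds, with $\kappa=|H\cdot\nu|$, for all $s$, $\tau$ and $u$;
\item[(iv)] for every $\tau$, \eqref{O2} holds with some constant.
\end{itemize}
Then {\rm(i)}$\Leftrightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}$\Rightarrow${\rm(iv)}. If $H\in L^2(0,T;H^1_{\rm loc})$, all four are equivalent.

If $\dv H=0$ in $Q$, then uniqueness from $\Gamma$ holds if and only if, for a.e.\ $y\in\Om$, the passage of $X(\cdot,y)$ starting at $(y,0)$ ends in $\Gamma$. In that case the best constant in \eqref{O3} is $1$.
\end{thm}

In the setting of \cite{CFY} we obtain the following.

\begin{cor}\label{cor}
Let $H$ be Lipschitz in $x$, uniformly in $t$. Then \eqref{obs} holds for the $H^1(Q)$ solutions of \eqref{eq} if and only if no characteristic stays in $\Om$ during $[0,T]$. If $H=H(t)$ and $\alpha(t)=\int_0^tH$, this means that no translate of $\alpha([0,T])$ is contained in $\Om$, and then one may take $C=\sqrt{H_*}$.
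\end{cor}

For comparison, the hypothesis of \cite{CFY} provides a unit vector $e$, a number $S_*\in(1/\sqrt2,1)$ and an interval on which $H\cdot e\ge S_*H_0$, where $H_0=\min|H|$, whose length exceeds
\[
\frac{1+S_*}{1-S_*}\cdot\frac{\diam\Om}{(2S_*^2-1)H_0}.
\]
By the corollary, the length $\diam\Om/(S_*H_0)$ is enough.

Two examples show that the picture changes below $BV$. They rest on the following variant of Depauw's construction \cite{De}, which is proved in the Appendix.

\begin{lem}\label{merge}
For each integer $N\ge2$ there is a bounded divergence-free Borel field $W_N$ on $\R^2\times(0,1)$, vanishing outside $[0,1]^2$, with $\|W_N(\cdot,t)\|_{BV}\le C_N/(1-t)$. Its flow keeps a.e.\ point of $(0,1)^2$ in $(0,1)^2$ and converges there a.e., as $t\to1$, to $\Phi_N(x)=(x_2,\,Nx_1\bmod1)$.
\end{lem}

Note that $\Phi_N$ maps the strip $(0,1/N)\times(0,1)$ bijectively onto the square, multiplying areas by $N$.

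\begin{ex}[Observability in spite of trapping]\label{ex1}
Let $\Om=(0,1)^2$, $T=2$ and $e_2=(0,1)$. Put $H=1_{\{0<x_1<1/N\}}e_2$ for $t<1$ and $H=W_N(\cdot,t-1)$ for $t>1$. Then $\dv H=0$, and a.e.\ particle starting in $\Om\cap\{x_1>1/N\}$ stays in $\Om$ during $[0,2]$. Nevertheless \eqref{O1} holds for all $\tau$ with $\Gamma=\Sigma$.

Indeed, if $\tau<1$ and $x_1<1/N$, we join $(x,\tau)$ to $\Sigma$ along the vertical characteristic, forward if $x_2>\tau$ and backward if $x_2<\tau$. From a.e.\ other point $(x,\tau)$ we follow the flow up to time $2$. We then go backward along the trajectory with the same end point which lies in $\{x_1<1/N\}$ at time $1$, until we meet the side $x_2=0$. Since the flow preserves area, the resulting bundle satisfies the conditions of Theorem \ref{thm obs}(a) with $C=N+1$. So the implication (ii)$\Rightarrow$(i) of Theorem \ref{thm BV} fails when the $BV$ norm may grow like $1/(T-t)$.\hfill$\square$
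\end{ex}

\begin{ex}[Uniqueness without observability]\label{ex2}
Let $\Om=(0,1)^2$, $T=3$ and $\Gamma=\Sigma$. For $N\ge2$ choose $\ell_N\le2^{-N-1}$ with $1/\ell_N\in\mathbb N$ and $\ell_N\sup|W_N|\le1$. Set $I_N=2^{-N}+(0,\ell_N)$ and $J_N=2^{-N}+(0,\ell_N/N)$. For $t<1$, let $H=0$ if $x_1\in\bigcup J_N$ and $H=e_2$ otherwise. For $1<t<2$, tile each $I_N\times(0,1)$ by squares $x^0+[0,\ell_N]^2$, let $H=\ell_NW_N((x-x^0)/\ell_N,t-1)$ in each of them, and let $H=0$ elsewhere. For $t>2$, let $H=e_2$. Then $\dv H=0$, and the last stage ensures \eqref{F}. Hence $H^1$ solutions are observable.

Let $u$ be a bounded weak solution with $g=0$ on $\Sigma$. Its extension by zero solves the continuity equation in $\R^2\times(0,3)$ and is weakly continuous in time. The same is true of $\chi(x_1)u$, whenever $\chi\in C_c^1(0,\infty)$ is constant near each $\overline{I_N}$. Only finitely many $I_N$ meet the support of $\chi$, so (A1) shows that $u$ is carried by the flow on $[0,2)$ and on $[2,3]$. As $u$ vanishes outside $\Om$, the first stage shows that $u(\cdot,0)=0$ outside $\bigcup J_N\times(0,1)$, and the third shows that $u(\cdot,2)=0$. But $u(\cdot,2)\,dx$ is the image of $u(\cdot,0)\,dx$ under a map which is a.e.\ injective on that set. Thus $u(\cdot,0)=0$, and uniqueness from $\Sigma$ holds.

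On the other hand, transporting the indicator of $J_N\times(0,1)$ gives a weak solution equal to $1/N$ on $I_N\times(0,1)$ at $t=2$. It has $\|u(\cdot,0)\|^2_{L^2}=\ell_N/N$ and $\int_\Sigma g^2d\mu=\ell_N/N^2$. Hence \eqref{O3} fails, and the sign condition in Theorem \ref{thm weak}(c) cannot be omitted.\hfill$\square$
\end{ex}

A few remarks on the scope of these results are in order.
\begin{enumerate}
\item Corollary \ref{cor} can also be proved by the classical method of characteristics, and we do not regard it as new in substance. It shows that, for regular fields, any sufficient condition for \eqref{obs} implies \eqref{F} with $\Gamma=\Sigma$. The point of Theorems \ref{Carleman}--\ref{thm weak} is that they need neither uniqueness of characteristics nor well-posedness of \eqref{eq}.
\item Unlike the estimates in \cite{CFY,CFY2,FT1,FT2}, inequality \eqref{carl} has no term $u(\cdot,T)$ on the right, so no cut-off or energy estimate is needed afterwards. A term $pu$ with $p\in L^\infty(Q)$ is absorbed as usual for $s\ge2e^\Lambda\|p\|_{L^\infty}$.
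\item For $H^1$ functions, \emph{enough} broken characteristics must reach $\Gamma$. For weak solutions, \emph{all} admissible bundles issuing from $\Om\times\{0\}$ must end there.
\item The necessity statements for $H^1$ functions in Theorems \ref{thm obs} and \ref{thm BV} concern \eqref{O1} and \eqref{O2}. We do not claim them for the homogeneous inequality \eqref{obs}, since a rough field may have very few $H^1$ solutions. For weak solutions we treat only the initial value and only divergence-free fields.
\end{enumerate}

\subsubsection*{Main references and outline of the paper}

After \cite{CFY}, Floridia and Takase \cite{FT1} allowed $H(t)$ to vanish, under a cone condition on $H'(t)$. In \cite{FT2} they treated $C^2$ fields depending on $x$ and $t$ whose direction does not depend on $t$, with a weight built from the length of integral curves. For fields $H(x)$, G\"olgeleyen and Yamamoto \cite{GY} assumed the existence of a suitable weight. Cannarsa, Floridia and Yamamoto \cite{CFY2} constructed piecewise weights for nonvanishing $C^1$ fields $H(x)$ when an associated directed graph has no loops. Most of these papers also deal with inverse source or coefficient problems, which we leave aside. For regular fields, the condition that all trajectories leave the domain is familiar: see the curved Poincar\'e inequality of Az\'erad and Pousin \cite{AP}, and the weights transported by the flow in Badra, Ervedoza and Guerrero \cite{BEG}.

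Our tools come from the theory of rough fields of DiPerna and Lions \cite{DL} and Ambrosio \cite{Am}; boundary value problems for $BV$ fields are studied in \cite{CDS}. Lemma \ref{flow} is the standard construction of a generalized flow \cite{AC}, and the duality argument in Lemma \ref{label} follows Bouchut and Crippa \cite{BC}. The use of Smirnov's theorem \cite{Sm} to represent signed solutions by curves running both ways in time is due to Ambrosio and Bernard \cite{AB}; see also Colombo and Sorella \cite{CS}. Those works concern uniqueness for the Cauchy problem. Theorem \ref{thm obs}(a) is a duality of max-flow min-cut type, as in Strang \cite{St}. Part (b) uses Maz'ya's truncation method \cite{Ma} and is related to the duality between moduli and measures on curves \cite{ADS}. We do not know of earlier observability criteria for merely measurable fields.

Section \ref{sec2} contains the proof of Theorem \ref{Carleman} and Corollary \ref{cor}. Theorems \ref{thm obs}, \ref{thm weak} and \ref{thm BV} are proved in Section \ref{sec3}, and Lemma \ref{merge} in the Appendix.

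\section{Proof of the Carleman estimate}\label{sec2}

In this section we assume \eqref{D}. Let $\Om'=\{x:\dist(x,\Om)<1\}$, and let $D$ be a ball containing all points within distance $H_*T$ of $\Om'$. A \emph{trajectory} is a Lipschitz solution of $\xi'=H(\xi,t)$ on $[0,T]$. Its passages correspond to the components of $\{t\in(0,T):\xi(t)\in\Om\}$.

\subsection{Some preliminary lemmas}

\begin{lem}\label{flow}
There is a finite Borel measure $\Pi$ on $C([0,T];\R^d)$, concentrated on trajectories, whose images $\Pi_t$ under $\xi\mapsto\xi(t)$ satisfy
\begin{equation}\label{marg}
\Pi_t\le e^\Lambda dx\ \text{ on }\R^d,\qquad\Pi_t\ge e^{-\Lambda}dx\ \text{ on }\Om',\qquad0\le t\le T.
\end{equation}
\end{lem}

\begin{proof}
Let $H_n$ be mollifications of $H$ in $x$, with flows $X_n$. Let $\Pi^n$ be the image of Lebesgue measure on $D$ under $y\mapsto X_n(\cdot,y)$. Since $X_n(t,D)\supset\Om'$ and the Jacobians lie between $e^{-\Lambda}$ and $e^\Lambda$, each $\Pi^n$ satisfies \eqref{marg}. All the curves are $H_*$-Lipschitz and stay in a fixed ball $D'$. So a subsequence converges weakly to a measure $\Pi$, which satisfies \eqref{marg}.

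Let $\widetilde H$ be bounded and continuous, and put $R(\xi)=|\xi(t)-\xi(0)-\int_0^t\widetilde H(\xi(r),r)dr|$ for a fixed $t$. Then $\int R\,d\Pi^n\le e^\Lambda\|H_n-\widetilde H\|_{L^1(D'\times(0,T))}$, and $R$ is continuous. Passing to the limit and using \eqref{marg} again, we get
\[
\int\Big|\xi(t)-\xi(0)-\int_0^tH(\xi(r),r)dr\Big|\,d\Pi\le2e^\Lambda\|H-\widetilde H\|_{L^1(D'\times(0,T))}.
\]
The right side can be made arbitrarily small. Letting $t$ run through a countable dense set completes the proof.
\end{proof}

We call $\theta\in(0,T)$ an \emph{arrival time} of $\xi$ if $\xi(\theta)\in\pa\Om$ and $\xi(t_n)\in\Om$ for some $t_n\uparrow\theta$. A \emph{departure time} is defined in the same way with $t_n\downarrow\theta$. Put $\kappa_+=\kappa_-=H_*$ in general, or $\kappa_\pm=(H\cdot\nu)^\pm$ under \eqref{BV}, so that $\kappa=\kappa_++\kappa_-$.

\begin{lem}\label{hit}
Let $\Pi$ be any measure as in Lemma \ref{flow}. Let $\theta_1,\theta_2,\dots$ be Borel functions, each defined on a Borel set of trajectories, such that the $\theta_j(\xi)$ are distinct arrival times of $\xi$. Then, for every Borel function $\psi\ge0$,
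\begin{equation}\label{hiteq}
\int\sum_j\psi(\xi(\theta_j),\theta_j)\,d\Pi\le e^\Lambda\int_\Sigma\kappa_+\psi\,dS.
\end{equation}
The same holds for departure times, with $\kappa_-$ in place of $\kappa_+$.
\end{lem}

\begin{proof}
The assertion is a local inequality between measures. So we may take $\psi\in C_c(V\times(0,T))$, where $V$ is an open cylinder in which, after a rotation, $\Om$ is given by $r(x):=\omega(x')-x_d>0$ with $\omega$ Lipschitz. Set
\[
F_\delta=\delta^{-1}\psi\,1_{\{0<r<\delta\}}(H\cdot\nabla r)^-.
\]
By \eqref{marg}, $\Pi$-a.e.\ $\xi$ spends zero time in the set where $r$ is not differentiable. For such $\xi$ we have $(r\circ\xi)'=H\cdot\nabla r$ at a.e.\ time at which $\xi\in V$.

Let $\theta$ be an arrival time with $\xi(\theta)\in V$. There are arbitrarily short intervals $[t_n,\theta]$ on which $r\circ\xi$ goes from a positive value to $0$. For small $\delta$, the integral of $1_{\{0<r\circ\xi<\delta\}}((r\circ\xi)')^-$ over such an interval is at least $\delta$. Using disjoint intervals for any finite number of the $\theta_j$, we find
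\[
\sum_j\psi(\xi(\theta_j),\theta_j)\le\liminf_{\delta\to0}\int_0^TF_\delta(\xi(t),t)\,dt.
\]
By Fatou's lemma and \eqref{marg}, the left side of \eqref{hiteq} is at most $e^\Lambda\liminf\int F_\delta\,dxdt$.

Now $\nabla r$ depends only on $x'$, $\nu=-\nabla r/|\nabla r|$ and $dS=|\nabla r|\,dx'dt$. Hence this lower limit is at most $H_*\int_\Sigma\psi\,dS$. Under \eqref{BV}, for a.e.\ $t$ the trace $H^{\rm tr}$ satisfies
\[
\delta^{-1}\int_0^\delta|H(x',\omega(x')-\varrho,t)-H^{\rm tr}(x',t)|\,d\varrho\to0\quad\text{in }L^1_{\rm loc}(dx'),
\]
and by dominated convergence the limit equals $\int_\Sigma(H\cdot\nu)^+\psi\,dS$. For departure times, replace $(H\cdot\nabla r)^-$ by $(H\cdot\nabla r)^+$.
\end{proof}

\subsection{Derivation of the Carleman estimate}

We say that a weight $\va$ is \emph{adapted} to a passage $(\xi(t),t)$, $a\le t\le b$, if for every $\tau\in[a,b]$ with $\xi(\tau)\in\Om$ one of the following holds:
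\begin{itemize}
\item[$(+)$] $\tau<b$, $\ (\xi(b),b)\in\Gamma$, and $\va(\xi(t),t)=t$ for $\tau\le t<b$;
\item[$(-)$] $\tau>a$, $\ (\xi(a),a)\in\Gamma$, and $\va(\xi(t),t)=-t$ for $a<t\le\tau$.
\end{itemize}

\begin{prop}\label{adapted}
Let $\Pi$ be as in Lemma \ref{flow}. Let $\va$ be bounded, universally measurable, and adapted to all passages of $\Pi$-a.e.\ trajectory. Then \eqref{carl} holds, and so does \eqref{O1} for every $\tau$, with $C=e^{2\Lambda}\max\{1,2H_*\}$.
\end{prop}

\begin{proof}
All the terms are continuous on $H^1(Q)$, so we may take $u\in C^1(\R^{d+1})$. Along a passage put $f(t)=u(\xi(t),t)$, so that $f'=Pu$ a.e. Since
\[
s\,(e^{2st}f^2)'=2s^2e^{2st}f^2+2se^{2st}ff'\ge s^2e^{2st}f^2-e^{2st}|f'|^2,
\]
in case $(+)$ we have
\[
s^2\int_\tau^bf^2e^{2s\va}dt+sf(\tau)^2e^{2s\tau}\le\int_\tau^b|f'|^2e^{2s\va}dt+sf(b)^2e^{2sb}.
\]
In case $(-)$, reversing time gives
\[
s^2\int_a^\tau f^2e^{2s\va}dt+sf(\tau)^2e^{-2s\tau}\le\int_a^\tau|f'|^2e^{2s\va}dt+sf(a)^2e^{-2sa}.
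\]
The times of type $(-)$ form an initial segment of $(a,b)$, and those of type $(+)$ form the complementary final segment. Letting $\tau$ tend to their common end from each side, we see that $s^2\int_a^bf^2e^{2s\va}dt$ is bounded by
\[
\int_a^b|f'|^2e^{2s\va}dt+s\sum_{\theta\in\{a,b\}}1_\Gamma(\xi(\theta),\theta)f(\theta)^2e^{2s\theta}.
\]
The same quantity bounds $sf(\tau)^2e^{2s\va(\xi(\tau),\tau)}$ for each $\tau\in[a,b]$ with $\xi(\tau)\in\Om$.

We sum over the passages of $\xi$, which can be enumerated measurably by the first rational time they contain, and integrate with respect to $\Pi$. For the terms in $Q$ and in $\Om\times\{\tau\}$ we use \eqref{marg}. Since $|\pa\Om|=0$, almost no trajectory lies on $\pa\Om$ at time $0$ or $T$. So the end points in $\Gamma$ occur at arrival times $b$ and departure times $a$, and Lemma \ref{hit} bounds their contribution by $e^\Lambda s\int_\Gamma\kappa u^2e^{2st}dS$. This proves \eqref{carl}.

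In the same way, \eqref{O1} follows from $f(\tau)^2\le f(\theta)^2+2\int_a^b|ff'|\,dt$, where $\theta$ is the time of an end point in $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Carleman}]
Consider the triples $(t,b,\xi)\in[0,T]^2\times C([0,T];\R^d)$ such that $\xi$ defines a characteristic on $[t,b]$, $\xi([t,b))\subset\Om$ and $(\xi(b),b)\in\pa Q\setminus\Gamma$. They form a Borel set, whose image under $(t,b,\xi)\mapsto(\xi(t),t)$ is $U\cap\{t<T\}$. Hence $U$ is analytic and $\va$ is universally measurable.

We check that $\va$ is adapted to every passage. Let $z=(\xi(\tau),\tau)$ with $\xi(\tau)\in\Om$. By concatenation of characteristics, if a point of the passage lies in $U$, so do all its earlier points in $\Om\times[0,T]$. If $z\notin U$, then $\tau<b$ and the passage ends in $\Gamma$, so $(+)$ holds. If $z\in U$, we replace the part after $z$ by a characteristic ending on $\pa Q\setminus\Gamma$; no change is needed if $\tau=T$. We obtain a passage whose first point must lie in $\Gamma$ by \eqref{F}. So $(-)$ holds.

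Proposition \ref{adapted} now gives \eqref{carl} and \eqref{O1}. Taking $s=1$ in \eqref{carl} gives \eqref{O2}. If $Pu=0$, dividing by $s$ and letting $s\to0$ gives \eqref{hom}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency and the value of $C$ follow from \eqref{hom} with $\kappa=|H\cdot\nu|$. Suppose that $X(t,y)\in\Om$ for all $t\in[0,T]$, and let $f\not\equiv0$ be smooth and supported close to $y$. Then $u(\cdot,t)=f\circ X(t,\cdot)^{-1}$ is a nonzero Lipschitz solution vanishing on $\Sigma$. Finally, $X(t,y)=y+\alpha(t)$ when $H=H(t)$.
\end{proof}

\section{Proof of the observability inequalities}\label{sec3}

We first relate bundles to the adjoint equation, and then prove the three remaining theorems in turn.

\subsection{Bundles and the adjoint equation}

Along a broken characteristic we have $(\psi\circ\gamma)'=\ep_\gamma\,(P\psi)\circ\gamma$ for $\psi\in C^1(\R^{d+1})$. Given a bundle $\eta$, define $v_\eta$ by $\int_Qfv_\eta=\int\!\int_0^L\ep_\gamma f(\gamma)\,d\sigma d\eta$ for bounded Borel $f$. Then
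\begin{equation}\label{veta}
|v_\eta|\le\rho_\eta,\qquad\int_Qv_\eta P\psi\,dxdt=\int\psi\,d(\eta_1-\eta_0).
\end{equation}

For the converse we use Smirnov's theorem (\cite[Theorem C]{Sm}; see also \cite[Proposition 3.8 and Theorem 5.1]{PS}), which reads as follows. Let $M$ be a finite $\R^n$-valued measure on $\R^n$ whose divergence is a finite measure. For an oriented rectifiable curve $\gamma$, let $\ell_\gamma$ be its arc length measure and $e_\gamma$ its unit tangent. Then there is a finite measure $\eta$ on simple oriented rectifiable curves such that
\begin{equation}\label{smirnov}
|M|=\Big|M-\int e_\gamma\ell_\gamma\,d\eta\Big|+\int\ell_\gamma\,d\eta,
\end{equation}
and the first and last points of the curves are distributed according to $(\dv M)^+$ and $(\dv M)^-$, respectively.

\begin{lem}\label{dec}
Let $v\in L^1(Q)$, and let $m$ be a finite signed measure on $\overline Q$ such that $\int_QvP\psi\,dxdt=\int\psi\,dm$ for all $\psi\in C^1(\R^{d+1})$. Then there is a bundle with $\rho_\eta\le|v|$, $\eta_0=m^-$ and $\eta_1=m^+$.
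\end{lem}

\begin{proof}
Apply Smirnov's theorem to $M=v\,(H,1)1_Q\,dxdt$, whose divergence is $-m$. Identity \eqref{smirnov} is a case of equality in the triangle inequality. Hence, for $\eta$-a.e.\ $\gamma$, $\ell_\gamma$-a.e.\ point lies in $Q$ and satisfies $e_\gamma=dM/d|M|=\pm(H,1)/|(H,1)|$. With the parameter $d\sigma=d\ell_\gamma/|(H,1)|$ the curves become broken characteristics, and $\int\ell_\gamma\,d\eta\le|M|$ becomes $\rho_\eta\le|v|$.
\end{proof}

\subsection{The proof for $H^1$ functions}

\begin{proof}[Proof of Theorem \ref{thm obs}]
(a) Suppose that the bundle exists. For $u\in C^1(\R^{d+1})$, taking $\psi=u^2$ in \eqref{veta} gives
\[
\int u^2d\eta_0\le\int u^2d\eta_1+2\int_Q\rho_\eta|uPu|\,dxdt .
\]
This yields \eqref{O1}, which extends to $H^1(Q)$ by density.

Conversely, let $\psi\in C^1(\R^{d+1})$ and apply \eqref{O1} to $u=(\psi^2+\delta)^{1/4}$, for which $2|uPu|\le|P\psi|$. Letting $\delta\to0$, we get
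\[
\Big|\int_\Om\psi(x,\tau)dx\Big|\le C\big(\|\psi\|_{L^1(\Gamma)}+\|P\psi\|_{L^1(Q)}\big).
\]
By the Hahn--Banach theorem there are functions $w$ and $v$, bounded by $C$, such that for all $\psi$
\begin{equation}\label{dual}
\int_A\psi(x,\tau)dx=\int_\Gamma w\psi\,dS-\int_QvP\psi\,dxdt,
\end{equation}
with $A=\Om$. Apply Lemma \ref{dec} with $m=w1_\Gamma dS-\lambda_{A,\tau}$, whose two terms are mutually singular, and keep only the curves starting in $A\times\{\tau\}$. The resulting bundle satisfies
\begin{equation}\label{res}
\eta_0=\lambda_{A,\tau},\qquad\eta_1\le w^+1_\Gamma\,dS,\qquad\rho_\eta\le|v|.
\end{equation}

(b) Put $\En(u)=\|u\|^2_{L^2(\Gamma)}+\|Pu\|^2_{L^2(Q)}$. If \eqref{O2} holds, then $|\int_A\psi(x,\tau)dx|^2\le C|A|\En(\psi)$. By the Riesz theorem, \eqref{dual} holds with $\|w\|^2_{L^2(\Gamma)}+\|v\|^2_{L^2(Q)}\le C|A|$. The bundle \eqref{res} then shows that $K_\tau\le C$.

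Conversely, let $K>K_\tau$. By \eqref{veta}, the Cauchy--Schwarz inequality and density,
\begin{equation}\label{cap}
\Big|\int_Au(x,\tau)dx\Big|^2\le K|A|\,\En(u)\qquad\text{for all Borel }A\subset\Om\text{ and all }u\in H^1(Q).
\end{equation}
For $j\in\mathbb Z$ set $u_j=\min\{(|u|-2^j)^+,2^j\}$ and $A_j=\{x:|u(x,\tau)|\ge2^{j+1}\}$. Since $u_j(\cdot,\tau)=2^j$ on $A_j$, \eqref{cap} gives $4^j|A_j|\le K\En(u_j)$. Moreover $\sum_ju_j=|u|$ and $|Pu_j|=1_{\{2^j<|u|<2^{j+1}\}}|Pu|$, so $\sum_j\En(u_j)\le\En(u)$. Therefore
\[
\|u(\cdot,\tau)\|^2_{L^2(\Om)}\le\sum_j(4^{j+2}-4^{j+1})|A_j|\le12K\En(u).\qedhere
\]
\end{proof}

\subsection{The proof for weak solutions}

Let $\dv H=0$ in $Q$. By \eqref{veta}, each admissible bundle $\eta$ generates a bounded weak solution $v_\eta$, whose boundary value is given by
\begin{equation}\label{gen}
gh\,dS=\eta_1-\eta_0 .
\end{equation}
Restricting an admissible bundle to a Borel set of curves, or multiplying it by a bounded nonnegative function, preserves admissibility.

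\begin{lem}\label{L1}
For every bounded weak solution and every Borel set $A\subset\Om$,
\[
\int_A|u(x,0)|\,dx\le\int_{\Sh(A)}|g|\,d\mu .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{dec} to \eqref{weak}, with $m=gh\,dS$. The bundle obtained is admissible; its curves have distinct ends because $m^+\perp m^-$. Add to it the same bundle with all curves reversed. For the sum, both end points are distributed according to $|g|\mu$. Now keep the curves starting in $A\times\{0\}$. Their mass is $\int_A|u(x,0)|dx$. The distribution of their last points is at most $|g|\mu$, and it is concentrated on $\Sh(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm weak}]
(a) If $\Sh(\Om)\subset\Gamma$, uniqueness follows from Lemma \ref{L1}. Otherwise there is a nonzero admissible bundle whose curves start in $\Om\times\{0\}$ and end outside $\Gamma$. Their ends are distinct, so for some ball $B$ with rational centre and radius, a set of curves of positive measure starts in $B$ and ends outside $B$. Let $\eta$ be the restriction to this set. By \eqref{gen}, the solution $v_\eta$ has $g=0$ on $\Gamma$, while $gh\,dS=-\eta_0\neq0$ on $B\cap(\Om\times\{0\})$. So uniqueness fails.

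(b) Lemma \ref{L1} with $u=g=1$ shows that $K_*\ge1$. Suppose that $K_*<\infty$. For $r>0$, apply the lemma to $A=\{|u(\cdot,0)|>r\}$. Since $|A|\ge\mu(\Sh(A))/K_*$ and $\Sh(A)\subset\Gamma$,
\[
\int_\Om(|u(x,0)|-r)^+dx=\int_A|u(x,0)|dx-r|A|\le\int_{\Sh(A)}\Big(|g|-\frac r{K_*}\Big)d\mu\le\int_\Gamma\Big(|g|-\frac r{K_*}\Big)^+d\mu .
\]
Integration over $r\in(0,\infty)$ gives \eqref{O3} with $C=K_*$.

Conversely, assume \eqref{O3} and fix $A$. The functional $g|_\Gamma\mapsto\int_Au(x,0)dx$ is well defined on a subspace of $L^2(\Gamma,\mu)$, with norm at most $(C|A|)^{1/2}$. Hence there is $w$ with $\int_\Gamma w^2d\mu\le C|A|$ such that
\[
\int_Au(x,0)\,dx=\int_\Gamma wgh\,dS
\]
for all bounded weak solutions. Let $\eta$ be an admissible bundle starting in $A\times\{0\}$. It ends in $\Gamma$, so for $u=v_\eta$ the last identity reads $\eta_1(\Gamma)=\int w\,d\eta_1$, by \eqref{gen}. The same is true after restricting $\eta$ to the curves ending in any Borel set. Hence $w=1$ $\eta_1$-a.e. As $\eta$ is arbitrary, $w=1$ $\mu$-a.e.\ on $\Sh(A)$. Thus $\mu(\Sh(A))\le C|A|$, and $K_*\le C$.

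(c) Lemma \ref{dec} with $v=1$ gives an admissible bundle $\zeta$ with $\zeta_0=h^-dS$ and $\zeta_1=h^+dS$. Let $\eta$ be an admissible bundle starting in $A\times\{0\}$, and write $\eta_1=f\mu$, with $f\ge0$ bounded and zero outside $\Gamma$. Put $d\zeta'=f(\gamma(L))\,d\zeta$. Since $h\ge0$ on $\Gamma$, we have $\zeta'_1=\eta_1$ and $\zeta'_0(\Gamma)=0$.

The solution $v_\eta-v_{\zeta'}$ therefore has $gh\,dS=\zeta_0'-\eta_0$, which vanishes on $\Gamma$. By uniqueness, $\zeta'_0=\eta_0$ on $\Om\times\{0\}$. These two measures have the same total mass, so $\zeta'_0$ is concentrated on $A\times\{0\}$. In other words, $\zeta$-a.e.\ curve ending in $\{f>0\}$ starts in $A\times\{0\}$. Since $\Sh(A)$ is a countable union of such sets $\{f>0\}$,
\[
\mu(\Sh(A))=\zeta_1(\Sh(A))\le\zeta_0(A\times\{0\})=|A|.\qedhere
\]
\end{proof}

\subsection{The proof for $BV$ fields}

Assume \eqref{D} and \eqref{BV}. We now let $\Pi$ be the image of Lebesgue measure on $D$ under $y\mapsto X(\cdot,y)$. By (A2), it has the properties in Lemma \ref{flow}.

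\begin{lem}\label{label}
There is a Borel set $D_0\subset D$ of full measure such that the $X(\cdot,y)$, $y\in D_0$, are trajectories with pairwise disjoint graphs. Let $G$ be the union of these graphs, and define $Y:G\to D_0$ by $Y(X(t,y),t)=y$. Then $G$ and $Y$ are Borel, and each time section of $G$ contains almost all of $\Om'$. There are $\psi_n\in C^1(\R^{d+1};\R^d)$ with
\[
\psi_n\to Y\ \text{ a.e.\ in }Q,\qquad\sum_n\|P\psi_n\|_{L^1(Q)}<\infty .
\]
If $H\in L^2(0,T;H^1_{\rm loc})$, they can be chosen with $\sum_n\|P\psi_n\|_{L^2(Q)}<\infty$.
\end{lem}

\begin{proof}
The pairs $(P\psi,\psi(\cdot,0))$ with $\psi\in C^1_c(\R^{d+1})$ are dense in $L^1(\R^d\times(0,T))\times L^1(\R^d)$. Indeed, if a bounded pair $(v,v_0)$ annihilates them, then $v$ solves the continuity equation with initial value $v_0$ and final value $0$, and so $v=0$ and $v_0=0$ by (A1). We can thus choose $\psi_n$ with $\|P\psi_n\|_{L^1}+\|\psi_n(y,0)-y1_D(y)\|_{L^1}\le2^{-n}$. By \eqref{marg},
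\begin{equation}\label{unif}
\int_D\sup_t|\psi_n(X(t,y),t)-y|\,dy\le e^\Lambda2^{-n}.
\end{equation}
Hence, for all $y$ in a Borel set $D_0$ of full measure, $X(\cdot,y)$ is a trajectory and $\psi_n(X(t,y),t)\to y$ for every $t$. So the graphs are disjoint and $\psi_n\to Y$ on $G$. The set $G$ is Borel, being an injective Borel image of $D_0\times[0,T]$, and $Y=\lim\psi_n$ is Borel. The claim on the sections follows from \eqref{marg}.

Now let $H\in L^2(0,T;H^1_{\rm loc})$. By \eqref{marg} and \eqref{unif}, $\psi_n\to Y$ in $L^\infty(0,T;L^1(\Om'))$. So the bounded function $Y$ satisfies $PY=0$ in $\Om'\times(0,T)$ in the sense of distributions. Its mollifications $Y_\delta$ in $x$ therefore belong to $H^1(Q)$, and $PY_\delta=H\cdot\nabla Y_\delta-(H\cdot\nabla Y)_\delta$. By the commutator lemma \cite[Lemma II.1]{DL}, for a.e.\ $t$ this tends to $0$ in $L^2(\Om)$, with norm at most $c\|\nabla H(\cdot,t)\|_{L^2(\Om')}\|Y\|_{L^\infty}$. Thus $PY_\delta\to0$ in $L^2(Q)$. It remains to take a rapidly decreasing sequence $\delta_n$ and to approximate $Y_{\delta_n}$ in $H^1(Q)$ by $C^1$ functions.
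\end{proof}

For $x\in\Om$ with $(x,\tau)\in G$, the \emph{flow passage} through $(x,\tau)$ is the passage of $X(\cdot,Y(x,\tau))$ containing this point.

\begin{lem}\label{rigid}
Let $\eta$ be a bundle with $\eta_0\ll\lambda_{\Om,\tau}$. Suppose that $\rho_\eta\in L^\infty(Q)$, or that $\rho_\eta\in L^2(Q)$ and $H\in L^2(0,T;H^1_{\rm loc})$. Then $\eta$-a.e.\ curve is contained in the flow passage through its first point.
\end{lem}

\begin{proof}
In both cases Lemma \ref{label} gives $\sum_n\int_Q|P\psi_n|\rho_\eta<\infty$. So, for $\eta$-a.e.\ $\gamma$, the oscillation of $\psi_n\circ\gamma$ tends to $0$. Also $\psi_n(\gamma(\sigma))\to Y(\gamma(\sigma))$ for a.e.\ $\sigma$, because a.e.\ curve spends zero time in a given null set. Hence $Y\circ\gamma$ is a.e.\ equal to a constant $y\in D_0$. By continuity $\gamma(\sigma)=(X(t(\sigma),y),t(\sigma))$ for all $\sigma$, and $y=Y(\gamma(0))$. Let $J$ be the range of $t(\cdot)$. Since Lipschitz maps preserve null sets, $X(t,y)\in\Om$ for a.e.\ $t\in J$.

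Suppose that the interval $J$ extends beyond an end time $\theta$ of the flow passage through $\gamma(0)$. Then $\theta$ is both an arrival and a departure time of $X(\cdot,y)$. Fix one of the two ends, and let $Z$ be the set of $y\in D_0$ with $X(\tau,y)\in\Om$ for which its time $\theta$ has this double property. By Lemma \ref{hit}, the image of Lebesgue measure on $Z$ under $y\mapsto(X(\theta,y),\theta)$ is bounded by both $e^\Lambda(H\cdot\nu)^+dS$ and $e^\Lambda(H\cdot\nu)^-dS$. These measures are mutually singular, so $|Z|=0$. By \eqref{marg}, the set $X(\tau,Z)$ is null as well, and almost no curve of $\eta$ starts there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm BV}]
Assume (i). Put $\va(x,t)=t$ if $(x,t)\in G$ and the last point of the flow passage through $(x,t)$ lies in $\Gamma$. Put $\va(x,t)=-t$ otherwise. This Borel weight is adapted to all passages of $\Pi$-a.e.\ trajectory, so Proposition \ref{adapted} gives (ii) and (iii). Taking $s=1$ shows that (iii) implies (iv).

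Suppose that (i) fails. Every passage contains a rational time in its interior. So, by \eqref{marg}, there are $\tau\in(0,T)$ and a Borel set $A\subset\Om$ with $|A|>0$ such that the flow passages through $A\times\{\tau\}$ do not meet $\Gamma$. If (ii) held, Theorem \ref{thm obs}(a) would give a nonzero bundle from $A\times\{\tau\}$ to $\Gamma$ with bounded occupation density, contrary to Lemma \ref{rigid}. If $H\in L^2(0,T;H^1_{\rm loc})$ and (iv) held, Theorem \ref{thm obs}(b) would give such a bundle with density in $L^2(Q)$, again contrary to Lemma \ref{rigid}.

Finally, let $\dv H=0$ in $Q$. By \eqref{marg} and Lemma \ref{hit}, the flow passages starting in $\Om\times\{0\}$ form an admissible bundle, and almost all of those ending on $\Sigma$ end in $\{h>0\}$. If uniqueness from $\Gamma$ holds, almost all of them end in $\Gamma$, by Theorem \ref{thm weak}(a).

Conversely, suppose that almost all of them end in $\Gamma$, and hence in $\Gamma_+=\Gamma\cap\{h>0\}$. A passage meets $\pa Q$ only at its two ends. So, by Lemma \ref{rigid}, a.e.\ curve of an admissible bundle starting in $\Om\times\{0\}$ ends at the last point of its flow passage. Thus $\Sh(\Om)\subset\Gamma_+$, and uniqueness holds from $\Gamma_+$ and from $\Gamma$. Theorem \ref{thm weak}(c), applied to $\Gamma_+$, gives $K_*=1$. Since $K_*$ does not depend on the observation set, Theorem \ref{thm weak}(b) completes the proof.
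\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{merge}]
The field $\nabla^\perp\min\{1,\max(x_1^2,x_2^2)\}$ is bounded, divergence-free and $BV$, and it vanishes outside $[-1,1]^2$. It moves points along concentric squares, and at time $2$ its flow is the half-turn $x\mapsto-x$ of $(-1,1)^2$. Affine images of this field produce the half-turn of any rectangle. Two congruent rectangles with a common side are exchanged by translations if we first turn their union and then turn each of them. So any permutation, by translations, of the cells of an $N\times N$ grid is a product of a number of half-turns bounded in terms of $N$.

Write a.e.\ $x\in(0,1)^2$ in base $N$ as $x_1=0.a_1a_3a_5\dots$ and $x_2=0.a_2a_4a_6\dots$. At step $k=1,2,\dots$ we exchange the digits in positions $k$ and $k+1$. This permutes the cells of an $N\times N$ grid in each of the $N^{k-1}$ rectangles determined by the first $k-1$ digits. We do it by half-turns, simultaneously in all these rectangles, in time $(\sqrt N-1)N^{-k/2}$. These times add up to $1$.

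The rectangles have sides comparable to $N^{-k/2}$, with constants depending on $N$. Hence the speed is bounded independently of $k$. During step $k$ we have $1-t\le N^{-(k-1)/2}$, and the variation of the field is at most $c_NN^{k-1}N^{-k/2}\le C_N/(1-t)$. Half-turns keep interior points in the interior. After $k$ steps the digits are $(a_2,\dots,a_{k+1},a_1,a_{k+2},\dots)$. So the flow converges to the shift $(a_2,a_3,\dots)$, which is $\Phi_N$.
\end{proof}

\end{document}
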